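# Worst-Case Value-at-Risk with Convex Liabilities: Hidden Convexity under a Sharpe Ratio Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

When only the mean and covariance matrix of the returns are known, the worst-case Value-at-Risk (VaR) of a linear portfolio can be minimized by conic programming. We treat losses that are maxima of any number of affine functions of the returns, where the portfolio enters each function through a fixed multiple of its return. The main instance is the hedging of a convex piecewise linear liability. We assume that the risk level satisfies $\epsilon\le 1/(2+\theta^2)$, where $\theta$ is the largest Sharpe ratio of an admissible trade. We prove that the worst-case VaR is then quasiconvex in the portfolio. It can be minimized over a polytope to accuracy $\delta$ in time polynomial in $\log(1/\delta)$ and in the size of the data, the affine functions being listed explicitly. The condition on $\epsilon$ and $\theta$ is the best possible one for quasiconvexity. Under the same condition, we extend quasiconvexity to arbitrary convex liabilities and to uncertain moments, and the algorithm to polytopic covariance uncertainty.

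## Notation

$\mathcal S_n$ is the space of symmetric matrices of order $n$. We write $\langle A,B\rangle=\operatorname{Tr}(A^TB)$, and $\|\cdot\|$ for the Euclidean or Frobenius norm. The positive part of $t$ is $t_+$. A vector $\xi\in\mathbf R^{n+1}$ is identified with the affine function $\xi(x)=\xi^T\begin{bmatrix}x\\1\end{bmatrix}$. A function is quasiconvex if all its sublevel sets are convex.

## 1 Introduction

An investor holds a portfolio $w$ for one period and earns $w^Tx$, where $x\in\mathbf R^n$ is the vector of returns. The portfolio belongs to a nonempty bounded polytope $\mathcal W$. The distribution of $x$ is only known to lie in the set $\mathcal P$ of distributions with mean $\hat x$ and covariance matrix $\Gamma\succ0$. For a loss $f(w,x)$ and a level $\epsilon\in(0,1)$, the worst-case VaR is

$$V(w)=\inf\Big\{\gamma\ :\ \sup_{\mathcal P}\mathbf{Prob}\{f(w,x)\ge\gamma\}\le\epsilon\Big\}.$$

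Thus

$$V(w)\le\gamma\iff \sup_{\mathcal P}\mathbf{Prob}\{f(w,x)>\gamma\}\le\epsilon. \tag{1}$$

### 1.1 Linear portfolios

For $f(w,x)=-w^Tx$, El Ghaoui, Oustry and Oks [3, theorem 1] show that

$$V(w)=\kappa(\epsilon)\|\Gamma^{1/2}w\|-\hat x^Tw,\qquad \kappa(\epsilon)=\sqrt{\frac{1-\epsilon}{\epsilon}}. \tag{2}$$

They give equivalent semidefinite programs (SDPs), and use them to optimize $V$ when the moments are uncertain. Zymler, Kuhn and Rustem [13, 14] extend the exact convex reformulation to losses that are concave or quadratic in $x$. This covers long option positions and delta-gamma models.

### 1.2 The problem of convex liabilities

A seller of options has a loss that is convex in $x$. We study

$$f(w,x)=\max_{1\le i\le m}\big(a_i^Tx+b_i-k_i\,w^Tx\big), \tag{3}$$

with arbitrary data $a_i\in\mathbf R^n$ and $b_i,k_i\in\mathbf R$. If every $k_i$ equals one, then $f(w,x)=g(x)-w^Tx$ is the loss on a convex piecewise linear liability $g$ hedged by $w$. Examples of $g$ are the payoff of options sold, or the best return among $m$ benchmark portfolios. Risk factors that cannot be traded are included by fixing their weights at zero. Coefficients $k_i=\pm1$ give two-sided tracking errors.

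For this loss, (1) is a joint chance constraint in which the decision multiplies the uncertainty. For fixed $w$, the worst-case probability can be computed by SDP [1, 9]. The difficulty is to optimize over $w$.

The known exact reformulations are biconvex [10, 13]. They are handled by alternating minimization, without a guarantee of global optimality. Alternatively, one uses conservative approximations based on conditional VaR (CVaR) [2, 13] or on Bonferroni's inequality [12].

Some special cases are known to be convex. Xie and Ahmed treat a single two-sided constraint [11], whose Gaussian counterpart is in [7], and certain other moment sets [10]. Hanasusanto, Roitch, Kuhn and Wiesemann [5] obtain conic representations for joint constraints when the coefficients of the decisions are deterministic and the dispersion measure is positively homogeneous. Neither requirement holds here. To our knowledge, no convexity result or polynomial-time algorithm was available for (3) with general $m$ and $n$.

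### 1.3 The Sharpe ratio condition

Let

$$\theta=\max\left\{\frac{\hat x^Th}{\sqrt{h^T\Gamma h}}\ :\ h=w'-w\ne0,\ \ w,w'\in\mathcal W\right\},$$

with $\theta=0$ if $\mathcal W$ is a point. We always have $\theta^2\le\hat x^T\Gamma^{-1}\hat x$. Our condition is

$$1+\theta^2\le\kappa(\epsilon)^2,\qquad\text{that is,}\qquad \epsilon\le\frac1{2+\theta^2}. \tag{4}$$

It does not involve the liability, the number of pieces, or the dimension. For $\epsilon=5\%$ it allows one-period Sharpe ratios up to $\sqrt{18}\simeq4.2$. If all admissible portfolios have the same expected return, it reads $\epsilon\le1/2$.

### 1.4 Main results and paper outline

Under (4), we show that the joint chance constraint (1) with the loss (3) defines a convex set of portfolios. We describe this set by linear inequalities and one convex function, which is the value of an SDP. The worst-case VaR can then be minimized globally in polynomial time. If (4) fails, the set need not be convex, even with one asset and two pieces.

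Section 2 states these results. Section 3 deals with general convex liabilities, uncertain moments, and large Sharpe ratios. Section 4 compares the exact problem with its CVaR approximation on an example. Appendix A lists the published results that we use, and appendix B contains the main proofs.

## 2 Worst-case VaR with a Piecewise Linear Liability

### 2.1 Computing the worst-case VaR

For $c\in\mathbf R^n$ and $P\succ0$, consider the ellipsoid

$$\mathcal E(c,P)=\{x:(x-c)^TP^{-1}(x-c)\le1\}.$$

We define its *cost* as

$$\mathbf E\,(x-c)^TP^{-1}(x-c)=\big\langle P^{-1},\ \Gamma+(c-\hat x)(c-\hat x)^T\big\rangle,$$

and call the ellipsoid *admissible* if its cost is at most $\epsilon$. Set

$$\Sigma=\begin{bmatrix}\Gamma+\hat x\hat x^T&\hat x\\ \hat x^T&1\end{bmatrix},\qquad \xi_i(w)=\begin{bmatrix}k_iw-a_i\\ \gamma-b_i\end{bmatrix}.$$

Then $f(w,x)\le\gamma$ exactly when all the affine functions $\xi_i(w)$ are nonnegative at $x$.

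Let $\mathcal Z$ be the set of $Z\in\mathcal S_{n+1}$ such that

$$Z_{n+1,n+1}=-1,\qquad \langle G\Sigma G,Z\rangle+\frac{\langle G,\Sigma\rangle^2}{1-\epsilon}\ge0\quad\text{for all }G\in\mathcal S_{n+1}. \tag{5}$$

The second condition asks that a quadratic form in $G$, with coefficients affine in $Z$, be positive semidefinite. It is a linear matrix inequality of order $(n+1)(n+2)/2$. Hence

$$\Phi_\gamma(w)=\inf\big\{t\ :\ t\ge0,\ \ Z\in\mathcal Z,\ \ \xi_i(w)^TZ\xi_i(w)\le t,\ i=1,\dots,m\big\} \tag{6}$$

is the value of an SDP in $t$ and $Z$.

**Theorem 1** *Let $f$ be given by (3), and let $\epsilon\in(0,1)$, $\gamma\in\mathbf R$, $w\in\mathbf R^n$. These three propositions are equivalent.*

1. *$V(w)\le\gamma$.*
2. *$\inf_{\mathcal E}\max_{x\in\mathcal E}f(w,x)\le\gamma$, where $\mathcal E$ ranges over the admissible ellipsoids.*
3. *$f(w,\hat x)\le\gamma$ and $\Phi_\gamma(w)=0$.*

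*Moreover, whenever $f(w,\hat x)\le\gamma$,*

$$V(w)\le\gamma+\frac{1+\sqrt\epsilon}{1-\sqrt\epsilon}\sqrt{\Phi_\gamma(w)}. \tag{7}$$

The proof is in appendix B.1. Proposition 2 is the classical geometric reading of Chebyshev bounds; see [9]. The inequality (5) adapts Saunderson's representation of the first derivative relaxation of the semidefinite cone [8].

For the loss $-w^Tx$, the minimization in (6) can be done by hand:

$$\Phi_\gamma(w)=\frac{\big(\kappa(\epsilon)^2\,w^T\Gamma w-(\gamma+\hat x^Tw)^2\big)_+}{1-\epsilon}.$$

Proposition 3 then gives back (2).

### 2.2 Optimizing the worst-case VaR

Problem (6) is not jointly convex in $w$ and $Z$. Our main result is that its value is nevertheless convex in $w$.

**Theorem 2** *Let $f$ be given by (3), and assume (4). For every $\gamma$, the function $\Phi_\gamma$ is convex on the affine hull of $\mathcal W$. Consequently, the set*

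$$\{w\in\mathcal W:V(w)\le\gamma\}=\{w\in\mathcal W:f(w,\hat x)\le\gamma,\ \Phi_\gamma(w)\le0\}$$

*is convex, and $V$ is quasiconvex on $\mathcal W$.*

The proof is in appendix B.2. It uses the fact that a change of portfolio perturbs the matrix with rows $\xi_i(w)^T$ by a matrix of rank at most one. Together with (7) and bisection on $\gamma$, the theorem gives an algorithm, described in appendix B.3.

**Theorem 3** *Let $f$ be given by (3), and assume (4). Suppose that $\epsilon,\hat x,\Gamma$, the $m$ triples $(a_i,b_i,k_i)$, and the inequalities defining $\mathcal W$ are rational. For rational $\delta\in(0,1)$, one can compute $w\in\mathcal W$ with*

$$V(w)\le\inf_{\mathcal W}V+\delta$$

*in time polynomial in the bit size of the data and of $\delta$.*

Neither $m$ nor $n$ is held fixed in this statement.

### 2.3 Sharpness of the condition

**Theorem 4** *Let $\epsilon\in(0,1)$ and $\theta_0\ge0$ satisfy $1+\theta_0^2>\kappa(\epsilon)^2$. There is an instance of (3) with $n=1$, $m=2$, $k_1=k_2=1$, $\mathcal W=[-1,1]$ and $\theta\le\theta_0$ in which $V$ has a strict local maximum at $w=0$. In particular, $V$ is not quasiconvex.*

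The instance is given in appendix B.4. Centering its return, and shifting the liability accordingly, changes $V$ by a linear function of $w$. So for every $\epsilon$ there is an instance with $\hat x=0$ in which $V$ is not convex.

Thus "quasiconvex" cannot be replaced by "convex" in theorem 2. In particular, the epigraph of $V$ has no semidefinite representation in general, unlike in the linear case. This is why we fix $\gamma$ and use bisection.

## 3 Extensions and variations

### 3.1 General convex liabilities

**Theorem 5** *Let $f(w,x)=g(x)-w^Tx$, where $g:\mathbf R^n\to\mathbf R$ is convex. Under (4), $V$ is quasiconvex on $\mathcal W$. If (4) holds strictly, every local minimizer of $V$ on $\mathcal W$ is a global minimizer.*

To see this, write $g$ as the increasing limit of maxima $g_j$ of finitely many affine functions. The events $\{g_j(x)-w^Tx>\gamma\}$ increase to $\{g(x)-w^Tx>\gamma\}$. By (1), each sublevel set of $V$ is the intersection of the sublevel sets associated with the $g_j$. These are convex by theorem 2.

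For the second claim, note that $V(w)+z^Tw$ is the worst-case VaR for the returns $x-z$ and the liability $g(\cdot+z)$. If (4) is strict, this function is quasiconvex for all small $z$. Suppose that $V(w_1)<V(w_0)$, and choose a small $z$ such that $\eta=z^T(w_1-w_0)$ lies in $(0,V(w_0)-V(w_1))$. Quasiconvexity gives

$$V\big(w_0+\tau(w_1-w_0)\big)\le V(w_0)-\tau\eta,\qquad0\le\tau\le1.$$

Hence $w_0$ is not a local minimizer.

### 3.2 Moment uncertainty

Suppose that $(\hat x,\Gamma)$ is only known to belong to a set $\mathcal U$, with $\Gamma\succ0$ throughout. Let $V_{\mathcal U}$ be the worst-case VaR over all distributions with moments in $\mathcal U$.

**Theorem 6** *Let $f$ be given by (3), and assume that (4) holds for every pair in $\mathcal U$. Then $V_{\mathcal U}$ is quasiconvex on $\mathcal W$. If in addition $\mathcal U=\{\hat x\}\times\operatorname{Co}\{\Gamma_1,\dots,\Gamma_l\}$ and all data are rational, the conclusion of theorem 3 holds for $V_{\mathcal U}$.*

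In the polytopic case it is enough to check (4) at the vertices, since $h^T\Gamma h$ is linear in $\Gamma$. The only change to (6) is that (5) is imposed at each vertex. The proof is in appendix B.5.

### 3.3 Large Sharpe ratios

Suppose that all $k_i$ equal one and $\epsilon\le1/2$, but that (4) fails. We have $V(w)=V_0(w)-\hat x^Tw$, where $V_0$ is the worst-case VaR of $g(x)-w^T(x-\hat x)$. Theorem 3 applies to $V_0$, for which $\theta=0$.

Cut $\mathcal W$ into slabs on which $\hat x^Tw$ varies by at most $\delta$, and minimize $V_0$ on each slab to accuracy $\delta$. One of the resulting portfolios minimizes $V$ to accuracy $2\delta$. The number of slabs is at most $1+\Delta/\delta$, where $\Delta$ is the range of $\hat x^Tw$ on $\mathcal W$.

## 4 Example

Take one asset with mean zero and variance one, $\mathcal W=[-M,M]$, and $\epsilon\le1/2$. The investor has sold $M$ calls with strike $\kappa=\kappa(\epsilon)$, so that

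$$f(w,x)=M(x-\kappa)_+-wx.$$

Theorem 1 gives $V(w)\ge f(w,0)=0$ for every $w$. By (2), $\mathbf{Prob}\{x>\kappa\}\le\epsilon$ for every distribution in $\mathcal P$, so $V(0)=0$. The optimal worst-case VaR is therefore zero.

Now consider the distribution in $\mathcal P$ supported on the two points $\kappa\pm\sqrt{1+\kappa^2}$. Under it, the expected loss is

$$\tfrac M2\big(\sqrt{1+\kappa^2}-\kappa\big)$$

for every $w$. The CVaR is at least the expected loss. Minimizing the worst-case CVaR of $f$ thus overestimates the optimal worst-case VaR by an amount that grows without bound with $M$.

## 5 Concluding Remarks

Under the condition $\epsilon\le1/(2+\theta^2)$, adding an explicitly given convex piecewise linear liability to a linear portfolio preserves the tractability of worst-case VaR minimization. Convexity of $V$ can be lost, but its sublevel sets remain convex.

The results have two limits. The algorithm is polynomial in the number of affine pieces, which can be exponential in the number of options when these are written on many different underlyings. Also, the liability is fixed: we make no claim about optimizing the option positions themselves.

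## A Duality and the Ellipsoid Method

**Moment duality** [6, 1]. If $\Gamma\succ0$ and $S\subseteq\mathbf R^n$ is closed, then $\sup_{\mathcal P}\mathbf{Prob}\{x\in S\}$ equals the infimum of $\mathbf E\,q(x)$ over the quadratic functions $q$ with $q\ge0$ on $\mathbf R^n$ and $q\ge1$ on $S$.

**Minimax theorem** [15]. Let $X$ be compact and convex, and let $Y$ be convex. Suppose that $F(x,y)$ is upper semicontinuous and quasiconcave in $x$, and lower semicontinuous and quasiconvex in $y$. Then $\max_X\inf_YF=\inf_Y\max_XF$.

**Ellipsoid method** [4, theorem 4.3.13]. Let a convex body be given by a weak membership oracle, a ball that it contains, and a ball that contains it. Let a finite convex function be given by an oracle that evaluates it to any prescribed accuracy. Then the function can be minimized over the body, up to any prescribed error in value and in feasibility, in oracle-polynomial time.

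## B Proofs

We begin with some facts about an ellipsoid $\mathcal E=\mathcal E(c,P)$. Let $\xi$ be an affine function with gradient $a$, and put $\alpha=\sqrt{a^TPa}$. The extreme values of $\xi$ on $\mathcal E$ are $\xi(c)\pm\alpha$. With

$$Z(c,P)=\begin{bmatrix}P-cc^T&-c\\-c^T&-1\end{bmatrix},$$

we have

$$\xi^TZ(c,P)\,\xi=\alpha^2-\xi(c)^2=\Big(\max_{\mathcal E}\xi\Big)\Big(-\min_{\mathcal E}\xi\Big). \tag{8}$$

If $\mathcal E$ has cost at most $\epsilon'<1$, then $(c-\hat x)^TP^{-1}(c-\hat x)\le\epsilon'$. Hence $\hat x\in\mathcal E$, and

$$|\xi(c)-\xi(\hat x)|\le\sqrt{\epsilon'}\,\alpha. \tag{9}$$

In particular, for $r\ge0$,

$$\alpha\le|\xi(c)|+r\quad\Longrightarrow\quad\alpha\le\frac{|\xi(\hat x)|+r}{1-\sqrt{\epsilon'}}. \tag{10}$$

Finally, let $q\ge0$ be a quadratic function with positive definite Hessian and $\mathbf E\,q<1$. Then $\{q\le1\}$ is an ellipsoid, and its cost is

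$$\frac{\mathbf E\,q-\min q}{1-\min q}\le\mathbf E\,q. \tag{11}$$

### B.1 Proof of theorem 1

**Equivalence of propositions 1 and 2.** If $\mathcal E$ is admissible, Markov's inequality gives $\mathbf{Prob}\{x\notin\mathcal E\}\le\epsilon$. Therefore $V(w)\le\max_{\mathcal E}f(w,\cdot)$.

Conversely, let $\gamma>V(w)$ and $\epsilon'\in(\epsilon,1)$. Moment duality gives a quadratic $q\ge0$ with $q\ge1$ on $\{f\ge\gamma\}$ and $\mathbf E\,q<\epsilon'$. After adding a small multiple of $\|x\|^2$, we may assume that its Hessian is positive definite. By (11) and continuity of $f$, the ellipsoid $\{q\le1\}$ has cost at most $\epsilon'$ and lies in $\{f\le\gamma\}$.

Dilate this ellipsoid about its center by the factor $\rho=\sqrt{\epsilon'/\epsilon}$. It becomes admissible, and the minimum of $\xi_i$ over it decreases by $(\rho-1)\alpha_i$. Since $\alpha_i\le\xi_i(c)$, (10) shows that $\alpha_i$ stays bounded as $\epsilon'\downarrow\epsilon$. The infimum in proposition 2 is thus at most $\gamma$. We conclude that it equals $V(w)$.

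**The set $\mathcal Z$ describes the admissible ellipsoids.** Every $Z\in\mathcal S_{n+1}$ with last diagonal entry $-1$ equals $Z(c,P)$ for a unique vector $c$ and symmetric matrix $P$. We have

$$Z(c,P)=\begin{bmatrix}I&c\\0&1\end{bmatrix}\begin{bmatrix}P&0\\0&-1\end{bmatrix}\begin{bmatrix}I&c\\0&1\end{bmatrix}^T.$$

Let $z_0\le\dots\le z_n$ be the eigenvalues of $\Sigma^{-1/2}Z\Sigma^{-1/2}$. Then $z_0<0$, and $P\succ0$ if and only if $z_1>0$. In that case $Z^{-1}$ is the matrix of the quadratic function $(x-c)^TP^{-1}(x-c)-1$. The cost is therefore $1+\langle\Sigma,Z^{-1}\rangle=1+\sum_j1/z_j$. Hence $Z$ comes from an admissible ellipsoid if and only if

$$z_1>0\qquad\text{and}\qquad 1-\epsilon+\sum_{j\ge1}\frac1{z_j}\le\frac1{|z_0|}. \tag{12}$$

Let $g_{ij}$ be the entries of $\Sigma^{1/2}G\Sigma^{1/2}$ in a corresponding orthonormal eigenbasis. The quadratic form in (5) is

$$\sum_{i<j}(z_i+z_j)g_{ij}^2+\sum_jz_jg_{jj}^2+\frac{(\sum_jg_{jj})^2}{1-\epsilon}.$$

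Its off-diagonal part is nonnegative if and only if $z_1\ge|z_0|$. When $z_1>0$, the Cauchy–Schwarz inequality shows that the minimum of the diagonal part over $g_{11},\dots,g_{nn}$ is

$$g_{00}^2\left(z_0+\Big(1-\epsilon+\sum_{j\ge1}\frac1{z_j}\Big)^{-1}\right).$$

Since (12) implies $z_1>|z_0|$, conditions (5) and (12) are equivalent. Thus

$$\mathcal Z=\{Z(c,P):\mathcal E(c,P)\text{ is admissible}\},$$

and this set is closed and convex.

**Proposition 2 implies proposition 3.** For each $\eta>0$ there is an admissible ellipsoid on which all $\xi_i\ge-\eta$. It contains $\hat x$, so $f(w,\hat x)\le\gamma+\eta$. We also have $\alpha_i-\xi_i(c)\le\eta$. By (8), this gives $\xi_i^TZ\xi_i\le2\eta\alpha_i$, and $\alpha_i$ is bounded by (10). Let $\eta\downarrow0$.

**The error bound.** Assume that all $\xi_i(\hat x)\ge0$, and let $r>\sqrt{\Phi_\gamma(w)}$. By (8), some admissible ellipsoid satisfies $\alpha_i\le|\xi_i(c)|+r$ for every $i$.

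If $\xi_i(c)\ge0$, then $\min_{\mathcal E}\xi_i\ge-r$. If $\xi_i(c)<0$, then (9) gives $|\xi_i(c)|\le\sqrt\epsilon\,\alpha_i$. In this case $\alpha_i\le r/(1-\sqrt\epsilon)$ and $\min_{\mathcal E}\xi_i\ge-(1+\sqrt\epsilon)\alpha_i$. Letting $r\downarrow\sqrt{\Phi_\gamma(w)}$ proves (7), which shows that proposition 3 implies proposition 1. ◇

### B.2 Proof of theorem 2

For a matrix $\Xi$ with rows $\xi_i^T$, $\xi_i\in\mathbf R^{n+1}$, define

$$\psi(\Xi)=\inf_{Z\in\mathcal Z}\sum_i\xi_i^TZ\xi_i.$$

By (8) and (9),

$$\xi_i^TZ\xi_i\ge\alpha_i^2-\big(|\xi_i(\hat x)|+\sqrt\epsilon\,\alpha_i\big)^2. \tag{13}$$

The right side is bounded below and tends to infinity with $\alpha_i$. In particular, $\psi$ is finite.

We use the following seminorm on square matrices:

$$\nu(M)=\Big((\operatorname{Tr}M)^2+\tfrac12\|M-M^T\|^2\Big)^{1/2}.$$

Lagrange's identity says that $\nu(uv^T)=\|u\|\,\|v\|$ for vectors $u,v$. Summing over columns and applying the Cauchy–Schwarz inequality gives $\nu(AN^T)\le\|A\|\,\|N\|$ for any two matrices of the same size. Equivalently,

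$$\tfrac12\|AN^T-NA^T\|^2\le\|A\|^2\|N\|^2-\langle A,N\rangle^2. \tag{14}$$

The main step is the next lemma.

**Lemma 1** *Let $\ell$ be an affine function with*

$$\mathbf E\,\ell(x)^2\le\kappa(\epsilon)^2\operatorname{Var}\ell(x). \tag{15}$$

*Suppose that the gradients of the rows of $\Xi$ span $\mathbf R^n$, and that $\psi(\Xi)\ge0$. Then there is a vector $s$ such that*

$$\psi(\Xi+k\ell^T)\ge\psi(\Xi)-2k^Ts\qquad\text{for every vector }k.$$

We may assume that $\ell$ is not constant, since otherwise (15) forces $\ell=0$. The proof has four steps.

**Normalizing the optimal ellipsoid.** By (13) and the spanning assumption, $P$ is bounded along a minimizing sequence for $\psi(\Xi)$. So is $c$, because $\hat x\in\mathcal E(c,P)$. As $\mathcal Z$ is closed, the infimum is attained.

The cost, the quantity (8) and the assumption (15) are invariant under affine changes of coordinates. We choose coordinates in which an optimal ellipsoid is the unit ball, and write the vector of functions $\xi_i(x)$ as $y-Ux$. By homogeneity we may assume $\|U\|=1$.

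The point $(c,P)=(0,I)$ minimizes $\operatorname{Tr}(UPU^T)-\|y-Uc\|^2$ subject to the cost constraint. This constraint is active, since otherwise we could shrink $P$. Its gradient with respect to $P$ is $-\mathbf E\,xx^T\ne0$. Hence there is a Lagrange multiplier $\mu$ such that

$$\mathbf E\|x\|^2=\epsilon,\qquad U^TU=\mu\,\mathbf E\,xx^T,\qquad U^Ty=\mu\,\mathbf E\,x.$$

Taking traces gives $\mu=1/\epsilon$. Since $\psi(\Xi)=1-\|y\|^2\ge0$, we have

$$K:=1/\epsilon-\|y\|^2\ge\kappa(\epsilon)^2>0.$$

Expanding the square, we obtain for every scalar $h_0$ and vector $h$

$$\frac1\epsilon\,\mathbf E\,(h_0+h^Tx)^2=\|h_0y+Uh\|^2+Kh_0^2. \tag{16}$$

Write $\ell(x)=\ell_0+h^Tx$, and set

$$\sigma=Uh\ne0,\qquad s=\ell_0y+\sigma.$$

We have $\operatorname{Var}\ell\le\mathbf E(h^Tx)^2=\epsilon\|\sigma\|^2$. Thus (15) and (16) give

$$\|s\|^2+K\ell_0^2\le K\|\sigma\|^2. \tag{17}$$

**Comparing with another ellipsoid.** Fix $k$ and any admissible $\mathcal E(c,P)$. Put

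$$v(x)=P^{-1/2}(x-c),\qquad v_0=v(0),\qquad N=yv_0^T+UP^{-1/2}.$$

Apply (16) to each coordinate of $v$ and add. Since $\mathbf E\|v(x)\|^2\le\epsilon$, we get

$$\|N\|^2+K\|v_0\|^2\le1. \tag{18}$$

Define $y'$ and $A$ by expressing the perturbed functions in the coordinates $v$:

$$y-Ux+k\,\ell(x)=y'-Av(x). \tag{19}$$

For this ellipsoid, the objective in the definition of $\psi(\Xi+k\ell^T)$ is $\|A\|^2-\|y'\|^2$. It therefore suffices to prove

$$\|A\|^2-\|y'\|^2\ge1-\|y\|^2-2k^Ts.$$

With $\zeta=y-y'$, this is the inequality

$$\|\zeta\|^2\le\|A\|^2-1+2\zeta^Ty+2k^Ts. \tag{20}$$

**An upper bound.** Let

$$\beta=\zeta+\ell_0k,\qquad R=\zeta y^T+ks^T.$$

The constant and linear terms of (19) give $\beta=-Av_0$ and $AP^{-1/2}=U-kh^T$. Hence

$$AN^T=-\beta y^T+UU^T-k\sigma^T=UU^T-R.$$

Thus $\operatorname{Tr}R=1-\langle A,N\rangle$, and $R$ has the same antisymmetric part as $-AN^T$. By (14),

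$$\nu(R)^2\le1-2\langle A,N\rangle+\|A\|^2\|N\|^2.$$

Add the inequality $K\|\beta\|^2\le K\|A\|^2\|v_0\|^2$ and use (18). This yields

$$\nu(R)^2+K\|\beta\|^2\le\|A\|^2-1+2\operatorname{Tr}R. \tag{21}$$

The right side of (21) is the right side of (20).

**A lower bound.** The definitions give the identity

$$\zeta\sigma^T=\beta s^T-\ell_0R.$$

Apply $\nu$, then the Cauchy–Schwarz inequality, and then (17):

$$\begin{aligned}\|\zeta\|\,\|\sigma\|&\le\|\beta\|\,\|s\|+|\ell_0|\,\nu(R)\\&\le\big(\|s\|^2/K+\ell_0^2\big)^{1/2}\big(K\|\beta\|^2+\nu(R)^2\big)^{1/2}\\&\le\|\sigma\|\big(K\|\beta\|^2+\nu(R)^2\big)^{1/2}.\end{aligned}$$

Since $\sigma\ne0$, this and (21) give (20). Lemma 1 is proved.

**Convexity along rank-one lines.** Let $\Xi$ and $k$ be arbitrary, and let $\ell$ satisfy (15). We claim that $\tau\mapsto\psi(\Xi+\tau k\ell^T)_+$ is convex.

For $\eta>0$, append to $\Xi+\tau k\ell^T$ the $n$ fixed rows representing the functions $\eta x_1,\dots,\eta x_n$. Let $\varphi_\eta(\tau)$ be the value of $\psi$ at the enlarged matrix. Its dependence on $\tau$ has the same form as before, with $k$ extended by zeros, and the spanning assumption now holds for every $\tau$.

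Where $\varphi_\eta\ge0$, lemma 1 gives an affine minorant of $(\varphi_\eta)_+$ that touches it at that point. Where $\varphi_\eta<0$, the zero function does so. Hence $(\varphi_\eta)_+$ is convex.

The added rows contribute $\eta^2\sum_j(P_{jj}-c_j^2)$ to the objective. By (13), this is at least $-C\eta^2$ on $\mathcal Z$ for a constant $C$. For each fixed $Z$ it tends to zero with $\eta$. Therefore $\varphi_\eta(\tau)\to\psi(\Xi+\tau k\ell^T)$ as $\eta\downarrow0$, which proves the claim.

**Conclusion.** For a probability vector $p\in\mathbf R^m$, let $\Xi_p(w)$ have rows $\sqrt{p_i}\,\xi_i(w)^T$. Since $\mathcal Z$ is convex, the minimax theorem gives

$$\Phi_\gamma(w)=\Big(\inf_{Z\in\mathcal Z}\max_p\sum_ip_i\,\xi_i(w)^TZ\xi_i(w)\Big)_+=\max_p\ \psi\big(\Xi_p(w)\big)_+.$$

Let $h$ be parallel to the affine hull of $\mathcal W$, and put $\ell(x)=h^Tx$. The vector $h$ is a multiple of a difference of two points of $\mathcal W$, so

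$$\mathbf E\,\ell^2=h^T\Gamma h+(\hat x^Th)^2\le(1+\theta^2)\operatorname{Var}\ell.$$

Thus (4) implies (15). Moreover,

$$\Xi_p(w+\tau h)=\Xi_p(w)+\tau\tilde k\ell^T,\qquad\tilde k_i=\sqrt{p_i}\,k_i.$$

Along every such line, $\Phi_\gamma$ is therefore a maximum of convex functions. The remaining statements follow from theorem 1, because $f(\cdot,\hat x)$ is convex. ◇

### B.3 Proof of theorem 3

**Evaluating $\Phi_\gamma$.** The set $\mathcal Z$ is unbounded, so we first show that it can be truncated. The ellipsoid $\mathcal E(\hat x,2n\Gamma/\epsilon)$ has cost $\epsilon/2$. Let $q_0$ be its defining quadratic function, $Z_0$ its matrix, and $t_0=\max_i(\xi_i^TZ_0\xi_i)_+$. Then $0\le\Phi_\gamma(w)\le t_0$.

Consider an admissible ellipsoid $\{q\le1\}$, with $q(x)=(x-c)^TP^{-1}(x-c)$, whose objective $\max_i(\xi_i^TZ\xi_i)_+$ is at most $t_0$. By (10), all its $\alpha_i$ are bounded by a number $\bar\alpha$ of polynomial bit size. For $\eta\in(0,1/2)$, replace it by

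$$\mathcal E'=\{(1-\eta)q+\eta q_0\le1\}.$$

This ellipsoid is admissible by (11). It lies in both $\{q_0\le1/\eta\}$ and $\{q\le1/(1-\eta)\}$. By (8),

$$(\xi^TZ\xi)_+=\Big(\max_{\mathcal E}\xi\Big)_+\Big(-\min_{\mathcal E}\xi\Big)_+,$$

which is monotone under inclusion of ellipsoids. So the second inclusion shows that the objective increases by at most $2\eta\bar\alpha^2$. The first inclusion bounds the matrix of $\mathcal E'$.

Hence, for any prescribed error, we may impose bounds of polynomial bit size on $\|Z\|$ and $t$ in (6). Within the hyperplane $Z_{n+1,n+1}=-1$, the truncated feasible set contains a ball around $(Z_0,t_0+1)$ whose radius has polynomial bit size. The ellipsoid method then evaluates $\Phi_\gamma(w)$ to that error in polynomial time.

**Testing a level $\gamma$.** Let $V^{\rm opt}=\inf_{\mathcal W}V$, and consider the polytope

$$\mathcal W_\gamma=\{w\in\mathcal W:f(w,\hat x)\le\gamma\}.$$

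If it is empty, then $\gamma\le V^{\rm opt}$ by theorem 1. Otherwise, linear programming gives its affine hull and a ball contained in it relative to that hull.

By theorem 2, $\Phi_\gamma$ is convex on this hull. The bound $0\le\Phi_\gamma\le t_0$ gives it a Lipschitz constant of polynomial bit size near $\mathcal W_\gamma$. Nearly feasible points can therefore be moved into $\mathcal W_\gamma$ with negligible change in value. The ellipsoid method thus yields, in polynomial time, a point $w\in\mathcal W_\gamma$ and a number $\phi$ with

$$\Phi_\gamma(w)\le\phi\le\min_{\mathcal W_\gamma}\Phi_\gamma+\delta^2.$$

If $\phi>\delta^2$, the minimum is positive, and $\gamma\le V^{\rm opt}$. If $\phi\le\delta^2$, then (7) and $\epsilon\le1/2$ give $V(w)\le\gamma+6\delta$.

**Bisection.** Theorem 1 gives

$$f(w,\hat x)\le V(w)\le\max_{q_0(x)\le1}f(w,x).$$

This provides initial lower and upper bounds of polynomial bit size for $V$ on $\mathcal W$. Bisection maintains a number $\gamma_-\le V^{\rm opt}$ and a pair $(\gamma_+,w_+)$ with $V(w_+)\le\gamma_++6\delta$. After polynomially many tests, $\gamma_+-\gamma_-\le\delta$, so that $V(w_+)\le V^{\rm opt}+7\delta$. Replace $\delta$ by $\delta/7$. ◇

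### B.4 Proof of theorem 4

Write $\kappa=\kappa(\epsilon)$ and $r=\epsilon^{-1/2}$, so that $r^2=\kappa^2+1$. Choose $\theta\in[0,\theta_0]$ with $\kappa^2-1<\theta^2<r^2$. Let $x$ have mean $\theta$ and variance one, put $y=x-\theta$, and take

$$f(w,x)=\max\left\{\frac{y-r}{r-\theta},\ \frac{-y-r}{r+\theta}\right\}-wx.$$

An admissible interval has half-length at least $r$. It therefore contains a point with $|y|\ge r$, where $f(0,x)\ge0$. Theorem 1 gives $V(0)\ge0$.

For small $|w|$, the set $\{f(w,\cdot)\le0\}$ is the interval $-L\le y\le H$, where

$$H=\frac{r+(r-\theta)\theta w}{1-(r-\theta)w},\qquad L=\frac{r+(r+\theta)\theta w}{1+(r+\theta)w}.$$

The loss is strictly negative in its interior. With $z=(r^2-\theta^2)w^2/(1+2\theta w)$, a direct calculation gives

$$H+L=\frac{2r}{1-z},\qquad HL=\frac{r^2+\theta^2z}{1-z}.$$

The cost of the interval is therefore

$$\frac{4+(H-L)^2}{(H+L)^2}=1-\frac{4(HL-1)}{(H+L)^2}=\epsilon-\epsilon z\big(1+\theta^2-\kappa^2-(1+\theta^2)z\big).$$

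This is less than $\epsilon$ for all sufficiently small $w\ne0$. A slightly shorter concentric interval is then still admissible, and $f(w,\cdot)$ is negative on it. Hence $V(w)<0\le V(0)$. ◇

### B.5 Proof of theorem 6

By (1), $V_{\mathcal U}$ is the supremum of the worst-case VaRs of the individual moment pairs. It is quasiconvex by theorem 2.

In the polytopic case, let $\Phi^*(w)$ be the supremum of $\Phi_\gamma(w)$ over the covariance polytope. This function is convex on the affine hull of $\mathcal W$. The equivalence of propositions 1 and 3, and the bound (7), hold with $V_{\mathcal U}$ and $\Phi^*$ in place of $V$ and $\Phi_\gamma$. It remains to evaluate $\Phi^*$.

Let $\bar\Phi(w)$ be the value of (6) with (5) imposed at each vertex $\Gamma_j$. The cost of an ellipsoid is affine in $\Gamma$, so $\Phi^*\le\bar\Phi$.

For the reverse inequality, take $t>\Phi^*(w)$, and consider the convex set

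$$\mathcal C=\{Z:Z_{n+1,n+1}=-1,\ \ \xi_i^TZ\xi_i\le t\ \text{for all }i\}.$$

For $Z=Z(c,P)$ with $P\succ0$, let $F(\Gamma,Z)$ be the minimum of one and the cost of $\mathcal E(c,P)$ under $\Gamma$. For all other $Z$, set $F(\Gamma,Z)=1$. This function is continuous and concave in $\Gamma$. Its sublevel sets in $Z$ are closed and convex, by the description of $\mathcal Z$ in appendix B.1 applied at each level in $(0,1)$. The minimax theorem gives

$$\inf_{Z\in\mathcal C}\max_\Gamma F(\Gamma,Z)=\max_\Gamma\inf_{Z\in\mathcal C}F(\Gamma,Z)\le\epsilon.$$

So for each $\epsilon'\in(\epsilon,1)$, some $Z(c,P)\in\mathcal C$ comes from an ellipsoid with cost at most $\epsilon'$ at every vertex. Multiplying $P$ by $\epsilon'/\epsilon$ makes it admissible at every vertex. This increases $\xi_i^TZ\xi_i$ by $(\epsilon'/\epsilon-1)\alpha_i^2$, which tends to zero as $\epsilon'\downarrow\epsilon$ by (10). Hence $\bar\Phi(w)\le t$, and $\bar\Phi=\Phi^*$.

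The proof of theorem 3 now applies to $\bar\Phi$, with the reference ellipsoid $\mathcal E\big(\hat x,(2n/\epsilon)\sum_j\Gamma_j\big)$. ◇
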